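\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\renewcommand{\L}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{aex}{Example}[section]
\newenvironment{proof}[1]{\noindent\textit{Proof#1.\,}}{\hspace*{\fill}$\Box$\par\medskip}

\title{A sharp threshold for computing the spectral gap of Random Walk Metropolis kernels with well-conditioned log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Let $P$ be the Random Walk Metropolis operator with proposal $\cN(x,\sigma^2I)$ and target $\pi\propto e^{-U}$ on $\R^d$, where $U$ is smooth, is minimal at the origin and satisfies $\kappa^{-1}I\le\nabla^2U\le I$. For fixed $\kappa>1$ and large $d$, we locate the proposal variance at which the spectral gap of $P$ stops being computable in polynomial time from evaluations of $U$. Set $a_\kappa=8\kappa/(4\kappa-1)$. If $1\le d\sigma^2\le a\log d$ with $a<a_\kappa$, a Monte Carlo procedure returns the gap with relative error $\eps$ in time polynomial in $d$ and $1/\eps$, the degree in $d$ depending on $\kappa$. If $d\sigma^2=a\log d$ with $a>a_\kappa$, the gap is still at least an inverse power of $d$, but in the worst case $2^d$ evaluations do not suffice to find it within a constant factor. Both results rest on a comparison of the gap with the essential spectral radius of $P$, through a quantitative form of quasi-compactness.
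\end{abstract}
\begin{center}
AMS subject classification : 60J22, 65C40, 47A10, 68Q17

Keywords : Metropolis-Hastings algorithms, Spectral gap, Essential spectral radius, Query complexity
\end{center}

\section{Introduction}

Let $\kappa>1$, and let $\cF_{d,\kappa}$ be the set of $C^\infty$ functions $U:\R^d\to\R$ such that
\begin{equation}\label{class}
\nabla U(0)=0\qquad\text{and}\qquad\forall x\in\R^d,\quad\kappa^{-1}I\le\nabla^2U(x)\le I.
\end{equation}
For $U\in\cF_{d,\kappa}$, let $\pi$ be the probability density proportional to $e^{-U}$. Up to a translation and a dilation, these are all the smooth strongly log-concave targets with condition number at most $\kappa$. Let $q(x,\cdot)$ be the density of $\cN(x,\sigma^2I)$, and set
$$\ell:=d\sigma^2.$$
The Random Walk Metropolis (RWM) operator is
\begin{equation}\label{def-P}
(Pf)(x):=\big(1-\alpha(x)\big)f(x)+\int f(y)\min\big(1,e^{U(x)-U(y)}\big)\,q(x,y)\,dy,
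\end{equation}
where $\alpha(x):=\int\min(1,e^{U(x)-U(y)})\,q(x,y)\,dy$ is the acceptance probability at $x$. Its mean and its infimum are denoted by
$$\bar\alpha:=\pi(\alpha),\qquad\alpha_*:=\inf_x\alpha(x).$$
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of the real space $\L^2(\pi)$. On this space $P$ is a self-adjoint contraction. It is nonnegative definite, because so are the kernels $q(x,y)$ and $\min(\pi(x),\pi(y))$ (cf.~\cite{Bax05}). Let $\Pi_k$ be the orthogonal projector onto the polynomials of degree less than $k$. The convergence rate and the spectral gap of $P$ are
$$\varrho_2(P):=\|P-\Pi_1\|_2,\qquad\gamma\equiv\gamma(P):=1-\varrho_2(P)=\inf_f\frac{\cE(f)}{\Var_\pi(f)},$$
with $\cE(f):=\langle(I-P)f,f\rangle=\frac12\iint(f(y)-f(x))^2P(x,dy)\pi(x)dx$. Since $P$ is self-adjoint, its essential spectral radius $r_{ess}(P)$ is its distance to the compact operators. In particular $r_{ess}(P)\le\varrho_2(P)$.

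Herv\'e and Ledoux \cite{HerLed16} proposed to compute $\varrho_2(P)$ for Metropolis-Hastings kernels in two steps: bound $r_{ess}(P)$, then find the eigenvalues which exceed the bound. They carried out the first step for finite range kernels on $\R$. The second step is available on discrete spaces \cite{HerLedJAP16}, and they left it open on continuous ones. Since Metropolis-Hastings algorithms are mostly used in high dimension, we ask whether this programme can be completed at a cost polynomial in $d$.

For the kernels (\ref{def-P}), with $\kappa$ fixed and $d$ large, we prove that the answer changes at
\begin{equation}\label{threshold}
\sigma^2=a_\kappa\,\frac{\log d}{d},\qquad a_\kappa:=\frac{8\kappa}{4\kappa-1}.
\end{equation}
If $\ell\le a\log d$ with $a<a_\kappa$, which includes the usual scaling $\sigma^2\asymp1/d$, then $\gamma$ can be computed with relative error $\eps$ in randomized time polynomial in $d$, $1/\eps$ and $1/\ell$. If $\ell=a\log d$ with $a>a_\kappa$, then no algorithm making $2^d$ queries to $U$ approximates $\gamma$ on the whole class, even within a small power of $d$.

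The value $a_\kappa$ comes from a competition between two rates. In the bulk of $\pi$ the chain relaxes at a rate of order $\bar\alpha/d$, and $\bar\alpha$ is at most of order $e^{-\ell/(8\kappa)}$. On the other hand $1-r_{ess}(P)$ is of order $\alpha_*$, and a modification of $U$ on a set which no algorithm can find may bring $\alpha_*$ down to about $e^{-\ell/2}$. The two rates meet at (\ref{threshold}). The main work is to show that nothing else can be hidden: below the threshold, every slow mode of $P$ is close to a polynomial whose degree does not depend on $d$.

For bounded $\ell$, the gap is known up to a factor of order $\kappa$ from \cite{ALPW24}; see also \cite{AndPow26}. Such bounds cannot be refined to a prescribed accuracy. The Monte Carlo method of \cite{QHK19} requires a trace-class operator, whereas $P$ is not compact. For general finite chains, estimating the gap from a trajectory takes a number of steps at least proportional to the number of states \cite{HKLPS19}. Hardness results for chains described by circuits are proved in \cite{BBM11}. A transition to a regime where the largest rejection probability governs the relaxation of Metropolis chains is described in \cite{CMST23}, without reference to computational cost. To our knowledge, neither the polynomial upper bound nor the exponential lower bound was known for RWM kernels.

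Two tools are taken from earlier work. The first is the dimension-free polynomial approximation of Sobolev functions under strongly log-concave measures, announced by Bizeul and Klartag and proved in \cite{Pol26,Sco26}. The second is the extraction of eigenvalues from correlation matrices at two large time lags, which comes from computational physics \cite{CepBer88,LusWol90,NigBlo96}; a related method is analysed in \cite{WTDDW21}.

\section{The cost of computing the spectral gap of $P$}\label{sec-main}

An algorithm is given $d$, $\kappa$ and $\sigma$, and has access to $U$ through queries at points that it may choose adaptively and at random. Queries, arithmetic operations on real numbers, elementary functions, and uniform or Gaussian draws have unit cost. Our algorithm only uses values of $U$. In the lower bounds a query may also return all the derivatives of $U$ at the chosen point, and only queries are counted. We say that an algorithm finds a positive quantity within a factor $F$ if, for every $U\in\cF_{d,\kappa}$, the ratio of its output to this quantity lies in $[1/F,F]$ with probability at least $2/3$. The letter $C$ denotes universal constants.

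\begin{theo}\label{theo-main}
Fix $\kappa>1$.
\begin{enumerate}[(i)]
\item Let $0<a<a_\kappa$ and $\eta\in(0,1]$. There is an algorithm which, for $d\ge d_0(\kappa,a,\eta)$, $0<\ell\le a\log d$, $U\in\cF_{d,\kappa}$ and $\eps\in(0,1)$, returns $\hat\gamma$ such that
$$\PP\big(\gamma\le\hat\gamma\le(1+\eps)\gamma\big)\ge\frac9{10},$$
at a cost of at most $\max(1,1/\ell)\,d^{\,C\kappa^2/\eta}\,\eps^{-2-\eta}$.
\item Let $a>a_\kappa$. There is $c=c(\kappa,a)>0$ such that, for $d\ge d_0(\kappa,a)$ and $a\log d\le\ell\le cd$, no algorithm making at most $2^d$ queries finds $\gamma$ within a factor $d^{\,c}$.
\item There is $c=c(\kappa)>0$ such that, for $d\ge4$ and $1/c\le\ell\le cd$, no algorithm making at most $2^d$ queries finds $1-r_{ess}(P)$ within a factor $2$.
\end{enumerate}
\end{theo}

Theorem~\ref{theo-main} is proved in Section~\ref{sec-pf-main} from the next result, which is proved in Section~\ref{sec-pf-qc}. Set
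\begin{equation}\label{def-delta}
\delta^2:=\frac{\sigma^2}{2+\ell}\in\Big[\frac{\min(1,\ell)}{3d},\frac1d\Big],\qquad v:=\sigma^2\pi(\Delta U)\in\Big[\frac\ell\kappa,\ell\Big],
\end{equation}
where $\Delta$ is the Laplacian.

\begin{theo}\label{theo-qc}
There is a universal constant $C_0\ge1$ such that the following holds for every $U\in\cF_{d,\kappa}$.
\begin{enumerate}[(i)]
\item For all $d$ and $\sigma$, we have $\alpha_*\ge\frac12e^{-\ell/2}$ and
\begin{equation}\label{crude}
\frac{\alpha_*}{C_0}\le1-r_{ess}(P)\le\alpha_*,\qquad\gamma\ge\frac{\delta^2\alpha_*}{C_0\kappa}.
\end{equation}
\item Let $A\ge1$. If $d\ge d_0(\kappa,A)$ and $\ell\le A\log d$, then
\begin{equation}\label{mean-acc}
\frac{e^{-v/8}}{C_0(1+\sqrt v)}\le\bar\alpha\le3e^{-v/8},\qquad\gamma\le C_0\,\kappa\,\delta^2\bar\alpha,
\end{equation}
and for all $k\ge1$ and $f\in\L^2(\pi)$,
\begin{equation}\label{jackson-P}
\|f-\Pi_kf\|_2^2\le\left(\frac{C_0\,\kappa}{k\,\delta^2\bar\alpha}+\frac{(\log d)^8}{\alpha_*}\right)\cE(f).
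\end{equation}
\end{enumerate}
\end{theo}

\begin{rem}
The first term in (\ref{jackson-P}) involves the mean acceptance probability, and it matches the upper bound of $\gamma$ in (\ref{mean-acc}) with no factor depending on $d$. This precision is needed, since the ratio of the two bounds becomes the exponent of $d$ in Theorem~\ref{theo-main}(i). In the second term, $1/\alpha_*$ is not multiplied by the diffusive factor $1/\delta^2$. This is what gives the exact constant $a_\kappa$.
\end{rem}

\begin{rem}
When $\ell=a\log d$, Inequality (\ref{crude}) gives $1/\gamma=O(d^{1+a/2})$. Thus the lower bound of Theorem~\ref{theo-main}(ii) holds for chains with polynomial relaxation time. When $\ell$ is a large constant, Assertions (i) and (iii) hold together: the gap, which is of order $1/d$, is computable with any relative accuracy, while $1-r_{ess}(P)$, which is of order one, cannot be found within a factor $2$.
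\end{rem}

The next two examples provide the instances for the lower bounds. In both, $b\in(1/\kappa,1)$ is fixed.

\begin{aex}[Gauss distribution]\label{ex-gauss}
Let $P_0$ be the kernel associated with $U_0(x):=b|x|^2/2$. Then $v=b\ell$, and $\alpha_*\ge\frac12e^{-b\ell/2}$ by Lemma~\ref{lem-overlap} below. For $\ell\ge1$, (\ref{crude}) gives
\begin{equation}\label{gauss-1}
\frac1{1-r_{ess}(P_0)}\le Ce^{b\ell/2},\qquad\frac1{\gamma(P_0)}\le C\kappa\,d\,e^{b\ell/2}.
\end{equation}
If $1\le\ell\le A\log d$ and $d$ is large, then (\ref{mean-acc}) and (\ref{jackson-P}) with $k=1$ give
\begin{equation}\label{gauss-2}
\frac1{\gamma(P_0)}\le(\log d)^9\big(d\,e^{b\ell/8}+e^{b\ell/2}\big).
\end{equation}
\end{aex}

\begin{aex}[Gauss distribution with a trap]\label{ex-trap}
Since $\int_1^\infty du/u=\infty$, there are $R=R(b,\kappa)>1$ and a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[R,\infty)$, such that $u|\chi'(u)|\le b-1/\kappa$. For $w\in\R^d$ with $|w|=8R\sqrt\ell$, set
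$$U_w(x):=U_0(x)-(1-b)\int_{|x-w|}^\infty r\,\chi\Big(\frac r{2\sqrt\ell}\Big)\,dr.$$
Then $U_w=U_0$ outside the ball of centre $w$ and radius $|w|/4$. With $u=|x-w|/(2\sqrt\ell)$, the eigenvalues of $\nabla^2U_w(x)$ are $b+(1-b)\chi(u)$ and $b+(1-b)(\chi(u)+u\chi'(u))$. Hence $U_w\in\cF_{d,\kappa}$. Let $P_w$ be the associated kernel. For $|z|\le2\sqrt d$ we have
$$U_w(w+\sigma z)-U_w(w)=b\sigma\,w\cdot z+\sigma^2|z|^2/2.$$
A standard Gaussian vector has norm larger than $2\sqrt d$ with probability at most $e^{-d/2}$. Therefore $\alpha(w)\le e^{-d/2}+(1+\sigma^2)^{-d/2}e^{\sigma^2|w|^2/2}$. If $\sigma\le1$, it follows from (\ref{crude}) that
\begin{equation}\label{trap}
\gamma(P_w)\le1-r_{ess}(P_w)\le2\exp\Big(-\big(\tfrac12-33R^2\sigma^2\big)\ell\Big).
\end{equation}
\end{aex}

\section{Proof of Theorem~\ref{theo-qc}}\label{sec-pf-qc}

Throughout this section $U\in\cF_{d,\kappa}$, and $X\sim\pi$ and $Z\sim\cN(0,I)$ are independent. Set
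$$D(x,z):=U(x+\sigma z)-U(x),\qquad\text{so that}\quad\alpha(x)=\E\min\big(1,e^{-D(x,Z)}\big).$$
Let $o(x,y)$ be the total mass of the measure $\min(P(x,\cdot),P(y,\cdot))$. Let $(S_t)$ be the semigroup generated by $\cL:=\Delta-\nabla U\cdot\nabla$. We use Bochner's identity
\begin{equation}\label{bochner}
\pi\big((\cL g)^2\big)=\pi\big(\|\nabla^2g\|_{HS}^2+\nabla^2U(\nabla g,\nabla g)\big),
\end{equation}
and the following classical consequences of $\nabla^2U\ge\kappa^{-1}I$ (see \cite{BGL14}). For Lipschitz $g$, we have $\Var_\pi(g)\le\kappa\,\pi(|\nabla g|^2)$ and $|\nabla S_tg|\le S_t|\nabla g|$. For $1$-Lipschitz $g$, we have $\pi(|g-\pi(g)|>u)\le2e^{-u^2/(2\kappa)}$. Finally $S_t$ is a contraction from $\L^{1+e^{-2t/\kappa}}(\pi)$ to $\L^2(\pi)$. With H\"older's inequality, the last property gives, for every Borel set $B$,
\begin{equation}\label{hyper}
\|S_t(1_Bg)\|_2^2\le\pi(B)^{\tanh(t/\kappa)}\,\|g\|_2^2.
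\end{equation}

The first assertion of the next lemma is from \cite{ALPW24}. The second one refines the close coupling estimate of that paper, whose radius is proportional to the acceptance probability.

\begin{lem}\label{lem-overlap}
If $\nabla^2U\le bI$, then $\alpha_*\ge\frac12e^{-b\ell/2}$. Moreover
$$|x-y|\le\delta\ \Longrightarrow\ o(x,y)\ge\tfrac18\min\big(\alpha(x),\alpha(y)\big).$$
\end{lem}
\begin{proof}{}
If $\nabla U(x)\cdot z\le0$, then $D(x,z)\le b\sigma^2|z|^2/2$. Symmetry and Jensen's inequality give $\alpha(x)\ge\frac12\E e^{-b\sigma^2|Z|^2/2}\ge\frac12e^{-b\ell/2}$.

For the second assertion we may assume that $U(x)\ge U(y)$. Any proposed point is then at least as likely to be accepted from $x$ as from $y$. Set $u:=\sqrt{2+\ell}$ and write $x=y+\sigma\theta\mathbf e$ with $|\mathbf e|=1$ and $0\le\theta\le1/u$. If $z\cdot\mathbf e\ge-u$, then
$$\frac{q(x,y+\sigma z)}{q(y,y+\sigma z)}=e^{\theta z\cdot\mathbf e-\theta^2/2}\ge e^{-5/4}\ge\frac14.$$
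Furthermore $\PP(Z\cdot\mathbf e<-u)\le\frac12e^{-u^2/2}\le\alpha(y)/2$, by the first assertion with $b=1$. Thus $o(x,y)\ge\alpha(y)/8$.
\end{proof}

The Gaussian approximation of $D$ is familiar from optimal scaling \cite{RGG97}. We need it for non-product targets, and outside a set whose measure is almost exponentially small in $d$.

\begin{lem}\label{lem-gauss}
Let $A\ge1$, $d\ge d_0(\kappa,A)$ and $\ell\le A\log d$. There is a Borel set $\Omega\subset\R^d\setminus\{0\}$ with $\pi(\Omega^c)\le\exp(-d/(\log d)^5)$ such that, for every $x\in\Omega$, the variable
$$Y_x:=\frac v2+\sqrt v\;\frac{\nabla U(x)}{|\nabla U(x)|}\cdot Z$$
satisfies $\PP(|D(x,Z)-Y_x|>1)\le\zeta:=\exp(-(\log d)^2/4)$.
\end{lem}
\begin{proof}{}
All the inequalities are stated for $d$ large in terms of $\kappa$ and $A$. Set $J:=\pi(|\nabla U|^2)=\pi(\Delta U)\in[d/\kappa,d]$, so that $v=\sigma^2J$. Set
$$u:=\frac{\sqrt d}{(\log d)^2},\qquad\Omega_1:=\Big\{\big||\nabla U|-\sqrt J\big|\le u\Big\}.$$
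Note that $0\notin\Omega_1$. The function $|\nabla U|$ is $1$-Lipschitz, so its mean is within $\sqrt\kappa$ of $\sqrt J$, and $\pi(\Omega_1^c)\le2e^{-u^2/(8\kappa)}$.

Next we control $\mu(x):=\E D(x,Z)$. The heat equation gives
$$\mu=\frac{\sigma^2}2\Delta W\qquad\text{with}\quad W(x):=\frac1{\sigma^2}\int_0^{\sigma^2}\E\,U(x+\sqrt r\,Z)\,dr.$$
We have $0\le\nabla^2W\le I$ and $|\nabla W-\nabla U|\le\sqrt\ell$. For $|s|\le1/2$ the map $x\mapsto x+s\nabla W(x)$ is a diffeomorphism of $\R^d$. Using $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, we obtain
\begin{align*}
1&=\int e^{U(x)-U(x+s\nabla W(x))}\det\big(I+s\nabla^2W(x)\big)\,\pi(x)\,dx\\
&\ge\pi\Big(\exp\big(s(\Delta W-\nabla U\cdot\nabla W)-\tfrac{s^2}2|\nabla W|^2-s^2d\big)\Big).
\end{align*}
On $\Omega_1$ both $|\nabla U|$ and $|\nabla W|$ are at most $2\sqrt d$. Hence
$$\pi\big(1_{\Omega_1}e^{s(\Delta W-\nabla U\cdot\nabla W)}\big)\le e^{3s^2d}.$$
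Let $\Omega$ be the subset of $\Omega_1$ on which $|\Delta W-\nabla U\cdot\nabla W|\le u\sqrt d$. Markov's inequality with $s=\pm u/(6\sqrt d)$ gives $\pi(\Omega_1\setminus\Omega)\le2e^{-u^2/12}$, and the bound of $\pi(\Omega^c)$ follows. On $\Omega$ we have
$$|\Delta W-J|\le u\sqrt d+\sqrt\ell\,|\nabla U|+\big||\nabla U|^2-J\big|\le5u\sqrt d,$$
so that $|\mu-v/2|\le5\ell/(2(\log d)^2)\le1/3$.

Fix $x\in\Omega$. Set $Z':=Z\cdot\nabla U(x)/|\nabla U(x)|$ and $D_2(z):=D(x,z)-\sigma\nabla U(x)\cdot z$. Then
$$D(x,Z)-Y_x=\big(\mu(x)-v/2\big)+\sigma\big(|\nabla U(x)|-\sqrt J\big)Z'+\big(D_2(Z)-\mu(x)\big).$$
The second term has modulus at most $\sqrt\ell\,|Z'|/(\log d)^2$. This is at most $1/3$ unless $|Z'|>\log d$, an event of probability at most $e^{-(\log d)^2/2}$. For the third term, note that $\E D_2(Z)=\mu(x)$ and $|\nabla D_2(z)|\le\sigma^2|z|$. The Maurey-Pisier inequality \cite{Pis86} states that $\|g(Z)-\E g(Z)\|_{\L^j}\le C\sqrt j\,\|\nabla g(Z)\|_{\L^j}$ for $j\ge2$. With $j=\lceil\log d\rceil$ it gives
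$$\PP\big(|D_2(Z)-\mu(x)|>1/3\big)\le\big(C\sqrt j\,\ell/\sqrt d\big)^j\le e^{-(\log d)^2/3}.$$
The two exceptional probabilities add up to at most $\zeta$.
\end{proof}

The next lemma is known, see \cite[Th.~1.1]{Pol26} and \cite[Th.~40]{Sco26}. We recall the argument, which rests on the heat flow computations of \cite{KlaPut23}, in the non-optimal form used here.

\begin{lem}\label{lem-jackson}
For every Lipschitz function $F$ and every $k\ge1$, we have
$$\|F-\Pi_kF\|_2^2\le\frac{4\kappa}k\,\pi(|\nabla F|^2).$$
\end{lem}
\begin{proof}{}
Assume that $g:=F-\Pi_kF\ne0$. Let $\pi_s=e^{-U_s}$ be the density of $X+\sqrt sZ$. By the Pr\'ekopa-Leindler inequality, $\nabla^2U_s\ge(\kappa+s)^{-1}I$. Set $g_s(y):=\E[g(X)\,|\,X+\sqrt sZ=y]$ and define $F_s$ likewise. These functions solve $\partial_sg_s=\frac12\Delta g_s-\nabla U_s\cdot\nabla g_s$. Their derivatives, and those of $U_s$, are expressed by conditional moments and grow polynomially in $y$, locally uniformly in $s>0$. Integration by parts gives $\frac d{ds}\pi_s(F_sg_s)=-\pi_s(\nabla F_s\cdot\nabla g_s)$. For $V(s):=\pi_s(g_s^2)>0$, it gives $V'=-\pi_s(|\nabla g_s|^2)$ and
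$$V''=\pi_s\big(\|\nabla^2g_s\|_{HS}^2+2\nabla^2U_s(\nabla g_s,\nabla g_s)\big)\ge\frac{V'^2}V-\frac{V'}{\kappa+s},$$
where we used (\ref{bochner}) for $\pi_s$ and the Cauchy-Schwarz inequality. Thus $-(\kappa+s)V'/V$ is nonincreasing.

With $r=s^{-1/2}$ and $e_z(x):=\exp(rz\cdot x-r^2|x|^2/2)$, we have $V(s)=\E[\pi(ge_Z)^2/\pi(e_Z)]$. The first $k$ Taylor coefficients of $e_z$ in $r$ are polynomials in $x$ of degree less than $k$, hence orthogonal to $g$. Taylor's formula, the Gaussian tails of $\pi$ and Jensen's inequality for the denominator show that $V(s)=O(s^{-k})$ at infinity. By the above monotonicity this forces $-(\kappa+s)V'/V\ge k$ for all $s$. Setting $m(s):=1+s/\kappa$, we get $V\le m^{-k}\|g\|_2^2$. An integration by parts then gives $\int_0^\infty m^{k/2}|V'|\,ds\le2\|g\|_2^2$.

Finally $s\nabla F_s$ is the conditional covariance of $F(X)$ and $X$. The Poincar\'e inequality for the conditional law yields $\pi_s(|\nabla F_s|^2)\le m^{-2}\pi(|\nabla F|^2)$. Therefore
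$$\|g\|_2^2=\int_0^\infty\pi_s(\nabla F_s\cdot\nabla g_s)\,ds\le\|\nabla F\|_2\,\sqrt2\,\|g\|_2\Big(\int_0^\infty m^{-2-k/2}ds\Big)^{1/2},$$
and the last integral is at most $2\kappa/k$.
\end{proof}

Theorem~\ref{theo-qc} follows from Lemmas~\ref{lem-overlap}-\ref{lem-gauss} and from the next proposition, whose proof is postponed to the end of the section. It carries Lemma~\ref{lem-jackson} over to a kernel whose overlap may be poor on a small set.

\begin{pro}\label{pro-transfer}
Let $P$ be any $\pi$-reversible Markov kernel. Let $\delta,\omega_0,\omega_1>0$, and let $\omega:\R^d\to[\omega_0,1]$ be a Borel function such that $o(x,y)\ge\omega(x)$ whenever $|x-y|\le\delta$. Set $B:=\{\omega<\omega_1\}$. Then, for all $t\ge0$, $k\ge1$ and $f\in\L^2(\pi)$, with the convention $0^0=1$,
$$\|f-\Pi_kf\|_2^2\le C\left[\frac{1+t/\delta^2}{\omega_0}+\frac\kappa{k\delta^2}\Big(\frac1{\omega_1}+\frac{\pi(B)^{\tanh(t/\kappa)}}{\omega_0}\Big)\right]\cE(f).$$
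\end{pro}

\begin{proof}{ of Theorem~\ref{theo-qc}(i)}
The bound of $\alpha_*$ is in Lemma~\ref{lem-overlap}. By the same lemma, Proposition~\ref{pro-transfer} applies with $\omega\equiv\omega_0=\omega_1=\alpha_*/8$ and $t=0$, so that
\begin{equation}\label{jackson-crude}
\|f-\Pi_kf\|_2^2\le\frac C{\alpha_*}\Big(1+\frac\kappa{k\delta^2}\Big)\cE(f).
\end{equation}
The case $k=1$ gives the bound of $\gamma$. For $k\ge\kappa/\delta^2$, the nonnegative operator $(I-\Pi_k)P(I-\Pi_k)$ has norm at most $1-\alpha_*/(2C)$. It differs from $P$ by an operator of finite rank, hence $r_{ess}(P)\le1-\alpha_*/(2C)$.

Conversely let $\alpha'>\alpha_*$. The set $\{\alpha<\alpha'\}$ is open and nonempty, so it contains infinitely many disjoint balls. Their normalized indicators $f_n$ tend weakly to $0$ and satisfy $\langle Pf_n,f_n\rangle\ge1-\alpha'$. Thus $r_{ess}(P)\ge1-\alpha'$.
\end{proof}

\begin{proof}{ of Theorem~\ref{theo-qc}(ii)}
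Let $Y\sim\cN(v/2,v)$ and let $\Phi$ be the standard normal distribution function. Set
$$\alpha_v:=\E\min(1,e^{-Y})=2\Phi(-\sqrt v/2)\in\Big[\frac{e^{-v/8}}{C(1+\sqrt v)},\,e^{-v/8}\Big].$$
For $d$ large we have $\alpha_v\ge d^{-A}$, while $\zeta$ and $\pi(\Omega^c)$ decrease faster than any power of $d$. The function $\min(1,e^{-y})$ changes by a factor at most $e<3$ when $y$ moves by at most $1$. Hence Lemma~\ref{lem-gauss} gives
\begin{equation}\label{typical}
\alpha\ge\alpha_v/3\ \text{ on }\Omega,\qquad\alpha_v/3\le\bar\alpha\le3\alpha_v.
\end{equation}
This proves the first part of (\ref{mean-acc}).

Suppose first that $\ell\le1$. Then $\alpha_*\ge1/4$, and (\ref{jackson-P}) follows from (\ref{jackson-crude}). The function $f(x)=x_1$ satisfies $\cE(f)\le\sigma^2/2\le3\delta^2/2$. Moreover $\Var_\pi(f)\ge1$, since $\pi((f-\pi(f))\,\partial_1U)=1$ and $\pi((\partial_1U)^2)=\pi(\partial_1^2U)\le1$. This proves the second part of (\ref{mean-acc}).

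Suppose now that $\ell\ge1$, so that $\delta^2\ge1/(3d)$. We take $U$ as a test function. By (\ref{bochner}) and (\ref{class}), $\pi((\cL U)^2)\le2J$. Since $J=-\pi((U-\pi(U))\,\cL U)$, we get $\Var_\pi(U)\ge J/2\ge d/(2\kappa)$. For $d$ large we have $\E D(X,Z)^4\le d^4$. Lemma~\ref{lem-gauss} and the Cauchy-Schwarz inequality then yield
$$2\cE(U)=\E\big[D(X,Z)^2\min(1,e^{-D(X,Z)})\big]\le e\,\E\big[(|Y|+1)^2\min(1,e^{-Y})\big]+d^2\sqrt{2\zeta}.$$
The law of $Y$ weighted by $\min(1,e^{-Y})/\alpha_v$ has a density proportional to $e^{-|y|/2}e^{-y^2/(2v)}$. The second factor decreases with $|y|$, so the second moment of this law is at most that of the density $e^{-|y|/2}/4$, namely $8$. Thus $\cE(U)\le C\alpha_v$ and $\gamma\le C\kappa\bar\alpha/d$, which completes (\ref{mean-acc}).

It remains to prove (\ref{jackson-P}) for $\ell\ge1$. If $|x-y|\le\delta$ and $|z|\le2\sqrt d$, then $|D(x,z)-D(y,z)|\le\delta\sigma|z|\le2\sigma$. Consequently
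$$\alpha(y)\ge e^{-2\sigma}\big(\alpha(x)-e^{-d/2}\big)\ge\alpha(x)/2,$$
because $\alpha_*\ge\frac12d^{-A/2}$. By Lemma~\ref{lem-overlap}, Proposition~\ref{pro-transfer} applies with
$$\omega:=\frac\alpha{16},\qquad\omega_0:=\frac{\alpha_*}{16},\qquad\omega_1:=\frac{\alpha_v}{48},\qquad t:=\frac{(\log d)^7}d.$$
By (\ref{typical}) we have $B\subset\Omega^c$ and $\omega_1\ge\bar\alpha/144$. For $d$ large,
$$\pi(B)^{\tanh(t/\kappa)}\le\exp\Big(-\frac{(\log d)^2}{2\kappa}\Big)\le\omega_0,\qquad\frac t{\delta^2}\le3(\log d)^7,$$
and (\ref{jackson-P}) follows.
\end{proof}

In the proof of Proposition~\ref{pro-transfer}, $f$ is split into a Lipschitz part and a remainder. Such a splitting is obtained in \cite{AndPow26} from a linear smoothing kernel. Here we use only the overlap, which provides a pointwise gradient in the sense of Haj\l asz \cite{Haj96} at scale $\delta$. Hypercontractivity then removes the contribution of $B$.

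\medskip
\begin{proof}{ of Proposition~\ref{pro-transfer}}
By density we may assume that $f$ is bounded. Define the bounded function $h\ge0$ by
$$h(x)^2:=\frac1{\omega(x)}\int\big(f(y)-f(x)\big)^2P(x,dy).$$
Since $\pi(\omega h^2)=2\cE(f)$, we have
\begin{equation}\label{h-norm}
\|h\|_2^2\le2\cE(f)/\omega_0,\qquad\|1_{B^c}h\|_2^2\le2\cE(f)/\omega_1.
\end{equation}
Let $|x-y|\le\delta$, and let $\nu$ be the probability measure proportional to $\min(P(x,\cdot),P(y,\cdot))$. Then $\omega(x)\nu\le P(x,\cdot)$, so $|f(x)-\nu(f)|\le h(x)$. Likewise $|f(y)-\nu(f)|\le h(y)$. Hence $f(y)-h(y)\le f(x)+h(x)$. It follows that $M_r(x):=\sup_{|y-x|<r}(f-h)(y)$ satisfies
$$\forall r\in(0,\delta],\qquad f(x)-h(x)\le M_r(x)\le f(x)+h(x).$$
Set
$$F(x):=\frac2\delta\int_{\delta/4}^{3\delta/4}M_r(x)\,dr.$$
Then $|F-f|\le h$. If $s:=|x'-x|\le\delta/4$, then $M_r(x')\le M_{r+s}(x)$, so that
$$F(x')-F(x)\le\frac2\delta\left(\int_{3\delta/4}^{3\delta/4+s}M_r(x)\,dr-\int_{\delta/4}^{\delta/4+s}M_r(x)\,dr\right)\le\frac{4s}\delta\,h(x).$$
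Thus $F$ is Lipschitz and $|\nabla F|\le4h/\delta$ almost everywhere.

The spectral theorem and $(1-e^{-r})^2\le r$ give $\|F-S_tF\|_2\le\sqrt t\,\|\nabla F\|_2\le4\sqrt t\,\|h\|_2/\delta$. From $|\nabla S_tF|\le S_t|\nabla F|$ and (\ref{hyper}) we obtain
$$\|\nabla S_tF\|_2\le\frac4\delta\Big(\|1_{B^c}h\|_2+\pi(B)^{\tanh(t/\kappa)/2}\|h\|_2\Big).$$
Applying Lemma~\ref{lem-jackson} to $S_tF$, we get
$$\|f-\Pi_kf\|_2\le\|f-\Pi_kS_tF\|_2\le\|f-F\|_2+\|F-S_tF\|_2+2\sqrt{\kappa/k}\;\|\nabla S_tF\|_2.$$
The conclusion follows from (\ref{h-norm}).
\end{proof}

\section{Proof of Theorem~\ref{theo-main}}\label{sec-pf-main}

Inequality (\ref{jackson-P}) suggests a Galerkin method on polynomials. However the degree would have to grow as $\eps$ decreases, and the cost would not be polynomial in $1/\eps$. We keep the degree fixed and let the iterates of $P$ improve the test functions. The next proposition is a version of the method of \cite{CepBer88,LusWol90} with explicit error bounds.

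In this proposition, $P$ is any self-adjoint operator on $\L^2(\pi)$ with $0\le P\le I$, and $\lambda_1\ge\lambda_2\ge\cdots$ are its max-min values. For the RWM operator, $\lambda_1=1$ and $\lambda_2=1-\gamma$. Let $\Gamma\in(0,1/2]$, $\rho:=1-\Gamma$ and $p>1$. Let $H$ be the spectral subspace of $P$ associated with $[\rho^p,1]$. Let $G$ be a subspace of finite dimension $N$, with orthogonal projector $\Pi_G$, such that for some $M\ge1$
\begin{equation}\label{hyp-G}
\forall\phi\in H,\qquad\|\phi\|_2^2\le M\,\|\Pi_G\phi\|_2^2.
\end{equation}
Given $\eps'\in(0,1)$, set $\theta:=\eps'/(44M)$ and $\tau:=\lceil1/\Gamma\rceil$. Let $t$ be the least integer such that $\rho^{(p-1)t}\le\theta$, and set $\xi:=\theta\rho^t$. Then
\begin{equation}\label{param}
t\le1+\frac{\log(1/\theta)}{(p-1)\Gamma},\qquad\xi\ge\frac12\,\theta^{\,p/(p-1)}.
\end{equation}
Finally set $K_m(g):=\langle P^mg,g\rangle$.

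\begin{pro}\label{pro-gevp}
Assume (\ref{hyp-G}), and let $\hat K_0,\hat K_t,\hat K_{t+\tau}$ be quadratic forms on $G$ such that
\begin{equation}\label{hyp-K}
\forall m\in\{0,t,t+\tau\},\ \forall g\in G,\qquad|\hat K_m(g)-K_m(g)|\le\xi\|g\|_2^2.
\end{equation}
Then $Q_0:=\hat K_t+3\xi\hat K_0$ is positive definite. Let $\mu_1\ge\cdots\ge\mu_N$ be the eigenvalues of $Q_1:=\hat K_{t+\tau}-2\xi\hat K_0$ with respect to $Q_0$, and set $\hat\lambda_j:=\max(\mu_j,\rho^\tau)^{1/\tau}$. Then
$$\forall j\le N,\qquad0\le\max(\lambda_j,\rho)-\hat\lambda_j\le\eps'\,\Gamma.$$
\end{pro}
\begin{proof}{}
Since $\xi\le1/2$, it follows from (\ref{hyp-K}) that, on $G$,
\begin{equation}\label{sandwich}
K_{t+\tau}-4\xi K_0\le Q_1\le K_{t+\tau},\qquad K_t+\tfrac\xi2K_0\le Q_0\le K_t+6\xi K_0.
\end{equation}
If $\mu_j>0$, then $K_{t+\tau}\ge\mu_j(K_t+\frac\xi2K_0)$ on some $j$-dimensional subspace. The operator $P^{t/2}$ is injective on this subspace, and $K_\tau\ge\mu_jK_0$ on its image. Hence $\mu_j\le\lambda_j^\tau$, which gives the first inequality.

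For the second one we may assume that $\lambda_j>\rho$. By (\ref{hyp-G}), $H$ has finite dimension, so $\lambda_1,\dots,\lambda_j$ are eigenvalues with orthonormal eigenvectors in $H$. Let $H_j$ be the span of these eigenvectors. The operator $T:=\Pi_H\Pi_G$ on $H$ satisfies $T\ge1/M$. For $\phi\in H_j$ set $g:=\Pi_GT^{-1}\phi\in G$. Then
$$\Pi_Hg=\phi,\qquad\|g\|_2^2=\langle T^{-1}\phi,\phi\rangle\le M\|\phi\|_2^2.$$
In particular these functions $g$ form a $j$-dimensional subspace of $G$. Since $g-\phi\perp H$,
$$K_{t+\tau}(g)\ge\lambda_j^\tau K_t(\phi),\qquad K_t(g)\le K_t(\phi)+M\rho^{pt}\|\phi\|_2^2,\qquad K_t(\phi)\ge\rho^t\|\phi\|_2^2.$$
Set $\mu:=\lambda_j^\tau-11M\theta$. If $\mu>0$, then (\ref{sandwich}) gives
$$Q_1(g)-\mu\,Q_0(g)\ge M\big(11\theta\rho^t-\rho^{pt}-10\xi\big)\|\phi\|_2^2\ge0,$$
so that $\mu_j\ge\mu$. In all cases $\lambda_j^\tau-\hat\lambda_j^\tau\le11M\theta=\eps'/4$. On $[\rho,1]$ the derivative of $\lambda\mapsto\lambda^\tau$ is at least $\tau\rho^{\tau-1}\ge1/(4\Gamma)$, and the second inequality follows.
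\end{proof}

\begin{lem}\label{lem-sampling}
Let $(X_i)$ be a stationary reversible chain with kernel $P$ and $\|P-\Pi_1\|_2=1-\gamma<1$. For $m\ge0$ and any real function $\varphi$,
\begin{equation}\label{variance}
\Var\Big(\frac1n\sum_{i<n}\varphi(X_i,X_{i+m})\Big)\le\frac2n\Big(m+\frac1\gamma\Big)\,\E\,\varphi(X_0,X_m)^2.
\end{equation}
If $\|g\|_{\L^4(\pi)}\le\Lambda\|g\|_2$ on $G$, then the forms $\hat K_m(g):=\frac1n\sum_{i<n}g(X_i)g(X_{i+m})$ satisfy (\ref{hyp-K}) with probability at least $99/100$ as soon as
\begin{equation}\label{length}
n\ge600\,N^2\Lambda^4\,(t+\tau+1/\gamma)\,\xi^{-2}.
\end{equation}
\end{lem}
\begin{proof}{}
By the Markov property, the correlation between two terms at distance $i\ge m$ is at most $(1-\gamma)^{i-m}$. Summation gives (\ref{variance}). Apply it to $\varphi(x,y)=g(x)g'(y)$, where $g,g'$ run over an orthonormal basis of $G$. The matrix of $\hat K_m-K_m$ then has a mean square Hilbert-Schmidt norm at most $2N^2\Lambda^4(m+1/\gamma)/n$. Conclude with Markov's inequality for the three values of $m$.
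\end{proof}

\begin{proof}{ of Theorem~\ref{theo-main}(i)}
Set $p:=1+4/\eta$ and $k:=\lceil16C_0^2\kappa^2p\rceil$. Let $G$ be the space of polynomials of degree less than $k$. Its dimension is $N\le(d+1)^k$. Since $\pi$ is log-concave, we have $\|g\|_{\L^4(\pi)}\le C^k\|g\|_2$ on $G$ (see \cite{Bou91,CarWri01} or \cite[Prop.~2.3]{BizKla25}). Below, $d$ is large in terms of $\kappa$, $a$ and $\eta$.

\smallskip
\emph{Step 1: use of the threshold.} Since $a_\kappa<8/3$, Theorem~\ref{theo-qc}(ii) applies with $A=3$. From $v\ge\ell/\kappa$ and $\frac12-\frac1{8\kappa}=\frac1{a_\kappa}$ we get
$$\frac{\delta^2\bar\alpha}{\alpha_*}\le\frac6d\,e^{\ell/a_\kappa}\le6\,d^{\,a/a_\kappa-1}.$$
This is a negative power of $d$. Thus the first term of (\ref{jackson-P}) dominates the second one for the degrees $1$ and $k$, and we obtain
\begin{equation}\label{step1}
\frac{\delta^2\bar\alpha}{2C_0\kappa}\le\gamma\le C_0\kappa\,\delta^2\bar\alpha,\qquad\|f-\Pi_kf\|_2^2\le\frac{2C_0\kappa}{k\,\delta^2\bar\alpha}\,\cE(f).
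\end{equation}
Since $\bar\alpha\ge\frac12d^{-4/3}$, we also have $1/\gamma\le n_0:=\lceil d^3\max(1,1/\ell)\rceil$.

\smallskip
\emph{Step 2: burn-in.} The algorithm makes two independent runs of the chain, each started from $\cN(0,I)$. By (\ref{class}), the density of this law with respect to $\pi$ is at most $\kappa^{d/2}$. After $d^2n_0$ steps, the total variation distance to $\pi$ is at most $\kappa^{d/4}e^{-d^2}\le1/100$. We discard these steps and treat both runs as stationary, which adds at most $2/100$ to the probability of failure.

\smallskip
\emph{Step 3: the time scale.} Let $\hat\alpha$ be the acceptance frequency over $d^3n_0$ steps of the first run. By (\ref{variance}) its variance is at most $4/d^3$. Hence $\hat\alpha\in[\bar\alpha/2,2\bar\alpha]$ with probability at least $99/100$. Set $\Gamma:=2C_0\kappa\,\delta^2\hat\alpha$, which is at most $1/2$. On the previous event,
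$$\gamma\le\Gamma\le4C_0\kappa\,\delta^2\bar\alpha\le8C_0^2\kappa^2\gamma.$$
If $\Gamma<1/n_0$, which only happens outside this event, the algorithm stops with an arbitrary output.

\smallskip
\emph{Step 4: the estimate.} For $\phi\in H$ we have $\cE(\phi)\le(1-\rho^p)\|\phi\|_2^2\le p\Gamma\|\phi\|_2^2$. By (\ref{step1}) and the choice of $k$, we get $\|\phi-\Pi_k\phi\|_2^2\le\frac12\|\phi\|_2^2$. So (\ref{hyp-G}) holds with $M=2$. Take $\eps':=\eps/(16C_0^2\kappa^2)$. Use the second run, with $n$ given by (\ref{length}) and $n_0$ in place of $1/\gamma$, to form the matrices of $Q_0$ and $Q_1$ in the basis of monomials. By Lemma~\ref{lem-sampling} and Proposition~\ref{pro-gevp}, outside a further event of probability $1/100$,
$$\gamma\le1-\hat\lambda_2\le\gamma+\eps'\Gamma.$$
Bisection on the signature of $Q_1-\mu Q_0$ gives a lower approximation of $\max(\mu_2,\rho^\tau)$ in $[\rho^\tau,1]$, within $\eps'/4$, in $O(N^3\log(1/\eps'))$ operations. This adds at most $\eps'\Gamma$ to the error. The resulting value $\hat\gamma$ lies in $[\gamma,(1+\eps)\gamma]$. The total probability of failure is at most $4/100$.

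By (\ref{param}), $\xi^{-2}\le4\theta^{-2-\eta/2}$ and $t+\tau+n_0\le Cn_0\log(1/\theta)$, with $\theta=\eps'/88$. Each step of the chain costs one query and $O(N^2)$ operations. Since $k\le C\kappa^2/\eta$, the stated cost follows.
\end{proof}

\begin{proof}{ of Theorem~\ref{theo-main}(ii) and (iii)}
We use Examples~\ref{ex-gauss}-\ref{ex-trap} and the standard hidden perturbation argument of oracle complexity \cite{NemYud83}. Let $w$ be uniform on the sphere of radius $8R\sqrt\ell$. If a given point $x$ satisfies $|x-w|\le|w|/4$, then the angle between $x$ and $w$ is acute and its sine is at most $1/4$. This has probability at most $4^{1-d}$.

Run on $U_0$ an algorithm making at most $2^d$ queries. Its queries are independent of $w$. So, with probability at least $1-2^{2-d}$, they all avoid the closed ball of centre $w$ and radius $|w|/4$. In that case the algorithm, with the same random draws, returns the same output on $U_w$. Suppose that no output is acceptable for both $U_0$ and $U_w$. Then the two probabilities of success, averaged over $w$, add up to at most $1+2^{2-d}$, which is less than $4/3$ for $d\ge4$. It therefore suffices to separate the values to be computed.

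For (iii), take $b:=(1+1/\kappa)/2$, and $c\le1$ such that $33R^2c\le(1-b)/4$. By (\ref{gauss-1}) and (\ref{trap}),
$$\frac{1-r_{ess}(P_w)}{1-r_{ess}(P_0)}\le Ce^{-(1-b)\ell/4}.$$
This is less than $1/4$ for $\ell\ge1/c$, provided that $c$ is small enough.

For (ii), since $a>a_\kappa$, we can choose $b\in(1/\kappa,1)$ and $\vartheta\in(0,(1-b)/4]$ such that
$$a\Big(\frac12-\frac b8-\vartheta\Big)>1.$$
Assume that $33R^2\sigma^2\le\vartheta$, and set $A:=8/(1-b)$. If $a\log d\le\ell\le A\log d$, then (\ref{gauss-2}) and (\ref{trap}) give
$$\frac{\gamma(P_w)}{\gamma(P_0)}\le2(\log d)^9\Big(d^{\,1-a(1/2-b/8-\vartheta)}+d^{-a(1-b)/4}\Big).$$
If $\ell\ge A\log d$, then (\ref{gauss-1}) and (\ref{trap}) give
$$\frac{\gamma(P_w)}{\gamma(P_0)}\le C\kappa\,d\,e^{-(1-b)\ell/4}\le\frac{C\kappa}d.$$
For a small enough $c=c(\kappa,a)\le\vartheta/(33R^2)$ and for $d$ large, both bounds are less than $d^{-2c}$.
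\end{proof}

\begin{rem}\label{rem-finite-range}
Proposition~\ref{pro-gevp} also supplies the second step for the finite range kernels on $\R$ of \cite[Th.~1]{HerLed16}. Suppose that the bound of $r_{ess}(P)$ given there, for some compact interval, is $\beta<1$. Let $P''$ be the part of $P$ made of the accepted moves which start or end in this interval. Then $P-P''$ is block diagonal, with norm at most $\beta$ by \cite[Prop.~1]{HerLed16}. The operator $P''$ is Hilbert-Schmidt, with a compactly supported kernel. Hence, for any $\beta'\in(\beta,1)$, the step functions on a fine enough finite grid form a space $G$ with $\|(I-\Pi_G)P\|_2\le\beta'$. If $2\rho^p-1>\beta'^2$, it follows that $(I+P^2)/2$ satisfies (\ref{hyp-G}) with $1/M=1-\beta'^2/(2\rho^p-1)$. The moduli of the eigenvalues of $P$ outside $[-\beta,\beta]$ can thus be enclosed with any accuracy from finitely many integrals.
\end{rem}

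\section{Conclusion}

For Gaussian RWM kernels with targets in $\cF_{d,\kappa}$, $\kappa$ fixed and $d$ large, the quasi-compactness method leads to a polynomial time computation of $\varrho_2(P)$ below the threshold (\ref{threshold}). Just above this threshold, no method does so on the whole class. We end with two comments.
\begin{enumerate}
\item An upper bound of $r_{ess}(P)$, as sought in \cite{HerLed16}, is the information which is missing above the threshold. Indeed let $\ell\le A\log d$ with $A$ arbitrary, and suppose that the target is known to satisfy $1-r_{ess}(P)\ge(\log d)^9\,\bar\alpha/d$. Then (\ref{step1}) follows from Theorem~\ref{theo-qc} for $d$ large, and the procedure of Section~\ref{sec-pf-main} remains valid, with run lengths multiplied by $d^{CA}$.
\item Theorem~\ref{theo-main} is a statement about complexity, and its constants are too large for practical use. We do not know whether, below the threshold, the cost can be made polynomial in $\kappa$ as well. The critical window $\ell=(a_\kappa+o(1))\log d$ and the wide proposals $\sigma^2>c$ are not covered.
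\end{enumerate}

\end{document}
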